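\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Sch}{\mathcal{S}}
\DeclareMathOperator{\erf}{erf}

\title{Closed-form optimal multi-installment schedules for a divisible load on homogeneous and tapered daisy chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gallet, Robert, and Vivien~\cite{GRV} showed that divisible loads can be scheduled optimally on a one-port linear network by linear programming, for any prescribed number of installments, and reported that they had found no closed form. We solve their program in closed form for a single load and any number $Q$ of installments, on a class of networks that includes all homogeneous chains of at least three processors. On heterogeneous chains outside this class, the formula is a lower bound with an explicit additive error. We determine exactly when, within the class, it is optimal to serve every processor in every installment. Finally, we prove that on long chains with fast links and well-defined average costs, a fixed number $Q$ of installments is asymptotically $2Q\binom{2Q}{Q}4^{-Q}$ times faster than a single one. On long homogeneous chains with fast links, this gain saturates according to an explicit error-function law.
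\end{abstract}

\section{Introduction}

Gallet, Robert, and Vivien~\cite{GRV,GRV2} revisited the strategies of~\cite{WVB} for distributing divisible loads along a chain of processors. They gave a linear program for the best schedule with a given number of installments, and argued that no finite number of installments is optimal. Their program returns a numerical solution for each instance. It does not tell us what an optimal schedule looks like, or how much $Q$ installments are worth.

For one installment of one load, these questions are settled. The chain can be collapsed into an equivalent processor~\cite{Rob}, and the limit of long homogeneous chains is known~\cite{GM}. For several installments, Bharadwaj, Ghose, and Mani~\cite{BGM} obtained closed forms on homogeneous stars, by solving the recurrences which state that no worker waits between two installments. We borrow this starting point, and the use of generating functions, from their work. Particular multi-installment and pipelined strategies have also been analyzed on linear arrays and meshes~\cite{book,Li,Chang}, and asymptotically optimal strategies are known for stars~\cite{BCLRY}. To our knowledge, none of these works solves the program of~\cite{GRV} with several installments and at least one relaying processor.

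In this note we solve that program for one load, on chains that we call \emph{tapered}. They include homogeneous chains, and chains with identical links whose processors are sorted from fastest to slowest. The recurrences alone do not give the optimum: in general, they must be preceded by a geometric sequence of installments that stop at the second processor. We prove optimality by constructing a dual solution. This construction works on every heterogeneous chain, where it determines the optimal makespan up to an additive term.

We then apply the formula to long chains with fast links. There, two, three, and four installments are asymptotically $3/2$, $15/8$, and $35/16$ times faster than one, and this factor grows like $2\sqrt{Q/\pi}$. In the homogeneous case, let $\lambda$ be the ratio of computation cost to communication cost. The gain saturates when $Q$ is of order $\lambda$, and serving all processors in all installments stops being optimal at $Q\sim\frac{\lambda}{4}\ln\lambda$.

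Section~\ref{sec:frame} fixes the model and Section~\ref{sec:ex} works out a small instance. The closed form is in Section~\ref{sec:opt} and its asymptotics are in Section~\ref{sec:long}. Section~\ref{sec:ext} examines the hypotheses, and Section~\ref{sec:concl} concludes. Proofs are gathered in the appendices.

\section{Problem and Notations}
\label{sec:frame}

We use the model of~\cite{GRV}, with one load of unit volume and $m\ge3$ processors $P_1,\dots,P_m$, all available at time $0$. Processor $P_i$ needs time $w_i>0$ to compute a unit of load, and time $z_i>0$ to send it to $P_{i+1}$. The load starts on $P_1$ and is distributed in $Q$ installments. A processor must receive an installment completely before computing or forwarding any of it, and must forward it before receiving the next one. It can compute while it communicates.

Let $\gamma_i^j\ge0$ be the share of $P_i$ in installment $j$. The message from $P_i$ to $P_{i+1}$ has size $s_i^j=\sum_{l>i}\gamma_l^j$, and we call $E_{i,j}$ the time at which it ends, with $E_{0,j}=0$. Once the start times and the dates of the computations are eliminated, the constraints of~\cite{GRV} for a makespan $T$ read:
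\begin{align}
E_{i,j}-z_is_i^j&\ge E_{i-1,j} &&(1\le i\le m-1,\ 1\le j\le Q),\label{c1}\\
E_{i,j+1}-z_is_i^{j+1}&\ge E_{i+1,j} &&(1\le i\le m-2,\ 1\le j<Q),\label{c2}\\
T&\ge E_{i-1,j}+w_i\textstyle\sum_{l\ge j}\gamma_i^l &&(1\le i\le m,\ 1\le j\le Q).\label{c3}
\end{align}
We write $\Opt_Q$ for the least $T$ such that these hold with $\sum_{i,j}\gamma_i^j=1$. Optimality always refers to this program. As the constraints are invariant under scaling, we may describe a schedule for any convenient volume, and rescale it afterwards.

For $1\le i\le m-1$ let $\alpha_i=z_i/w_{i+1}$. Let $\beta_i=z_i/z_{i+1}$ for $i\le m-2$, and $\beta_{m-1}=0$. The chain is \emph{tapered} if
\[
\alpha_{i+2}\le\alpha_i\quad\text{and}\quad\beta_{i+2}\le\beta_i\qquad(1\le i\le m-3).
\]
This holds when the links are identical and $w_2\le\dots\le w_m$, and in particular for homogeneous chains. It also holds for all chains of three processors, and for all chains in which processors and links repeat with period two.

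\section{An illustrative example}
\label{sec:ex}

Take three processors with all $w_i$ and $z_i$ equal to $1$, and $Q=2$. The classical approach serves both $P_2$ and $P_3$ in each installment, delays no message, and lets no processor wait once it has started. This gives the first schedule of Table~\ref{tab:ex}. It processes $34$ units in time $20$, so its makespan for a unit load is $10/17\approx0.588$.

The second schedule gives nothing to $P_3$ in the first installment. It processes $14$ units in time $8$, for a makespan of $4/7\approx0.571$. We will see that this is optimal, and that the classical approach does not reach $4/7$ with \emph{any} number of installments.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|cc|cc|}
\hline
&\multicolumn{2}{c|}{First schedule}&\multicolumn{2}{c|}{Second schedule}\\
&$j=1$&$j=2$&$j=1$&$j=2$\\
\hline
$P_1$ computes&\multicolumn{2}{c|}{$[0,20]$}&\multicolumn{2}{c|}{$[0,8]$}\\
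$P_1$ sends&$[0,11]$&$[15,18]$&$[0,3]$&$[3,6]$\\
$P_2$ computes&$[11,18]$&$[18,20]$&$[3,6]$&$[6,8]$\\
$P_2$ sends&$[11,15]$&$[18,19]$&none&$[6,7]$\\
$P_3$ computes&$[15,19]$&$[19,20]$&none&$[7,8]$\\
\hline
\end{tabular}
\caption{Two schedules with two installments.\label{tab:ex}}
\end{table}

\section{Optimal solution}
\label{sec:opt}

\subsection{A family of schedules}

Define power series in $x$ by the continued fraction
\begin{equation}\label{eq:r}
r_m=1,\qquad r_i=\frac{1}{1+\alpha_i(1-x)+\beta_i(1-r_{i+1})}\quad(1\le i<m),
\end{equation}
and let
\begin{equation}\label{eq:U}
U_i=\frac{r_1\cdots r_{i-1}}{r_1r_2-x}=\sum_{k\ge1}u_{i,k}\,x^{k-1}\qquad(1\le i\le m).
\end{equation}
We set $u_{i,0}=0$, $t_k=u_{1,k}$, and $\sigma_k=(u_{1,k}-u_{2,k})/z_1$. The index $k$ counts installments from the end: the $k$th one will leave $P_1$ with size $\sigma_k$, at $t_k$ time units before the makespan.

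For $h\ge0$ and $q\ge1$, let $H_h=\alpha_1+\dots+\alpha_1^h$ (so $H_0=0$), and
\[
L(h,q)=\sigma_1+\dots+\sigma_q+H_h\sigma_q,\qquad T(h,q)=t_q+z_1H_h\sigma_q.
\]
The candidate schedule $\Sch(h,q)$ has $Q=h+q$ installments and makespan $T=T(h,q)$:
\begin{itemize}
\item Processor $P_1$ computes $T/w_1$ units in total.
\item The first $h$ installments stop at $P_2$. They are sent back to back from time $0$, with $\gamma_2^j=\alpha_1^{h+1-j}\sigma_q$. Their empty continuations have $E_{i,j}=E_{1,j}$.
\item The last $q$ installments serve the whole chain. For $1\le k\le q$, $j=Q+1-k$, and $i\ge2$,
\[
\gamma_i^j=\frac{u_{i,k}-u_{i,k-1}}{w_i},\qquad E_{i-1,j}=T-u_{i,k}.
\]
\end{itemize}
These last shares are all positive (Lemma~\ref{lem:pos}), and the total volume sent by $P_1$ is $L(h,q)$.

\subsection{The optimal makespan}

\begin{theorem}\label{th:main}
Consider one load, a chain of $m\ge3$ processors, and $Q\ge1$. Let
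\[
R_Q=\max_{0\le h<Q}\frac{L(h,Q-h)}{T(h,Q-h)},\qquad M_Q=\frac{1}{1/w_1+R_Q}.
\]
\begin{enumerate}
\item[(a)] If the chain is tapered, then $\Opt_Q=M_Q$, and $\Sch(h,Q-h)$ is an optimal schedule for any $h$ attaining the maximum.
\item[(b)] For every chain, $M_Q\le\Opt_Q\le M_Q+\max_{i\le m-2}(z_i+z_{i+1})$.
\end{enumerate}
The value $M_Q$ and the corresponding schedule can be computed with $O(mQ)$ arithmetic operations.
\end{theorem}

The proof, in Appendix~\ref{app:main}, builds dual multipliers one installment at a time from a single parameter, which is then fixed by a condition at the last installment.

\subsection{When should every installment serve every processor?}

The classical approach of Section~\ref{sec:ex} is $\Sch(0,Q)$. Its optimality is decided by comparing its throughput with a constant that depends only on $P_2$ and its two links.

\begin{theorem}\label{th:full}
Consider one load on a tapered chain, and let
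\[
\rho=\frac{L(0,Q)}{T(0,Q)},\qquad R^*=\frac{w_2+z_2}{z_1w_2+z_2w_2+z_1z_2}.
\]
\begin{enumerate}
\item[(a)] If $\rho\le R^*$, then $\Sch(0,Q)$ is optimal. If $\rho<R^*$, all optimal schedules have the same shares $\gamma_i^j$ for $i\ge2$.
\item[(b)] If $\rho>R^*$, then in every optimal schedule the first installment contains nothing for $P_3,\dots,P_m$.
\end{enumerate}
\end{theorem}

In our example, $U_3=1/((1-x)(1-4x+x^2))$, $U_2=(2-x)U_3$, and $U_1=(5-5x+x^2)U_3$. Thus $t_k=5,20,76,\dots$ and $\sigma_k=3,11,41,\dots$. The schedules of Table~\ref{tab:ex} are $\Sch(0,2)$ and $\Sch(1,1)$, with throughputs $7/10>R^*=2/3$ and $3/4$. For any $Q$, the number $3T(0,Q)-4L(0,Q)$ is a coefficient of
\[
3U_1-4(U_2+U_3)=\frac{3}{1-x}+xU_3,
\]
hence is positive. So $\Sch(0,Q)$ is always slower than $\Sch(1,1)$, as announced.

\section{Long chains}
\label{sec:long}

We first keep $Q$ fixed and let the links become fast. The additive term of Theorem~\ref{th:main}(b) is then negligible, so the chain need not be tapered.

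\begin{theorem}\label{th:sqrt}
Let $(z_i)$ and $(w_i)$ be infinite positive sequences, with $(z_i)$ bounded, such that
\[
\frac1n\sum_{i\le n}z_i\to\bar z,\qquad\frac1n\sum_{i\le n}\frac1{w_i}\to\frac1{\bar w},\qquad 0<\bar z,\bar w<\infty.
\]
Consider one load on the first $m=m(\varepsilon)$ processors, with link costs $\varepsilon z_i$. If $Q$ is fixed, $\varepsilon\to0$, and $m\sqrt\varepsilon\to\infty$, then
\[
\Opt_Q\sim\frac{\sqrt{\varepsilon\bar z\bar w}}{g_Q},\qquad\text{where}\quad g_Q=\frac{2Q}{4^Q}\binom{2Q}{Q}.
\]
\end{theorem}

Since $g_1=1$, the gain over a single installment is $g_Q$, whatever the two sequences. By Stirling's formula, $g_Q\sim2\sqrt{Q/\pi}$. The proof also gives the limiting sizes of the installments of $\Sch(0,Q)$. From last to first, they are proportional to the numbers $\binom{2k}{k}4^{-k}=1,\frac12,\frac38,\frac5{16},\dots$

On a given chain this growth must stop, because all the load sent by $P_1$ goes through the port of $P_2$. Take $z_i=1$ and $w_i=\lambda$. If $P_2$ receives a volume $L$, it forwards at least $L-T/\lambda$, so $2L\le T+T/\lambda$. The speedup $\lambda/\Opt_Q$ is therefore at most $(\lambda+3)/2$. The next theorem describes the approach to this ceiling.

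\begin{theorem}\label{th:erf}
Consider one load on homogeneous chains with $z_i=1$ and $w_i=\lambda$.
\begin{enumerate}
\item[(a)] The limit $\mathrm{Sp}(\lambda,Q)=\lim_{m\to\infty}\lambda/\Opt_Q$ exists. If $\lambda\to\infty$ and $4Q/\lambda\to y\in(0,\infty)$, then
\[
\mathrm{Sp}(\lambda,Q)\sim\frac\lambda2\left(1-\frac{e^{-y}}{1+\erf\sqrt y}\right).
\]
\item[(b)] Let $\delta>0$, let $\lambda$ be large enough in terms of $\delta$, and let $m$ be large enough in terms of $\lambda$ and $Q$. If $Q\le\frac\lambda4(\ln\lambda-\delta)$, then $\Sch(0,Q)$ is optimal. If $Q\ge\frac\lambda4(\ln\lambda+\delta)$, then no optimal schedule sends any of its first installment beyond $P_2$.
\end{enumerate}
\end{theorem}

For large $\lambda$, about $80\%$ of the ceiling is thus reached with $\lambda/4$ installments, and $99\%$ with $\lambda$ installments. Both theorems are proved in Appendix~\ref{app:long}.

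\section{Possible extensions}
\label{sec:ext}

Theorem~\ref{th:main} gives some information on several loads, provided they have the same ratio of data to computation. Suppose that their total volume is $\Lambda$ and that they use $Q$ installments altogether. Forgetting the identity of the loads shows that the makespan is at least $\Lambda M_Q$. On a tapered chain, this bound is attained whenever each load is large enough to fill the messages assigned to it in the optimal single-load schedule, since $P_1$ computes the remainders. Loads with different ratios are not covered.

Some hypothesis on the chain is needed in Theorem~\ref{th:main}(a). Take $m=4$, $Q=2$, $z_3=w_4=1$, $z_1=z_2=\eta$, and $w_2=w_3=1/\eta$. As $\eta\to0$, we have $r_1,r_2\to1$ and $r_3=1/(2-x)$, so $L(0,2)/T(0,2)\to3/4$. However, every schedule satisfies $2\gamma_4^1+\gamma_4^2\le T$ and $\gamma_4^1+2\gamma_4^2\le T$, so $P_1$ sends at most $(2/3+2\eta)T$. Hence $\Opt_2>M_2$ for small $\eta$. Here the busiest port is that of $P_3$, whereas $M_Q$ only accounts for contention at $P_2$.

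\section{Conclusion}
\label{sec:concl}

For one load on a tapered chain, the linear program of~\cite{GRV} reduces to the choice of one integer, the number of initial installments that stop at $P_2$. Everything else is read from a continued fraction. This yields an exact test for the classical schedule, and the asymptotic value of $Q$ installments on long chains with fast links. We leave open the exact solution of chains on which several ports are congested in turn.

\appendix
\section{Properties of the schedules}

\begin{lemma}\label{lem:cf}
Let $1\le p\le m$, and let $V_p,\dots,V_m$ be power series. We have $V_{i+1}=r_iV_i$ for all $p\le i<m$ if and only if
\begin{equation}\label{eq:flow}
V_i-V_{i+1}=z_i(1-x)\sum_{l>i}\frac{V_l}{w_l}\qquad(p\le i<m).
\end{equation}
The same equivalence holds modulo $x^Q$.
\end{lemma}

\begin{proof}
Subtract $\beta_i$ times equation $i+1$ from equation $i$. This turns \eqref{eq:flow} into the equivalent system
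\begin{equation}\label{eq:tri}
V_i=\bigl(1+\alpha_i(1-x)\bigr)V_{i+1}+\beta_i(V_{i+1}-V_{i+2})\qquad(p\le i<m),
\end{equation}
where the last term is absent for $i=m-1$. By \eqref{eq:r} and downward induction on $i$, this system is equivalent to $V_i=V_{i+1}/r_i$ for $p\le i<m$.
\end{proof}

We write $F\succeq0$ when all coefficients of $F$ are nonnegative. If $F\succeq0$ and $F(1)=1$, then $(1-F)/(1-x)\succeq0$, because its coefficients are the tail sums of those of $F$.

\begin{lemma}\label{lem:pos}
\begin{enumerate}
\item[(a)] For $i<m$, the coefficients of $r_i$ are positive and sum to $1$.
\item[(b)] For all $i$, the coefficients of $(1-x)U_i$ are positive.
\item[(c)] We have $U_3-xU_1=1$. On a tapered chain, $U_{i+2}-xU_i\succeq0$ for all $i\le m-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use downward induction and the expansion
\[
r_i=\sum_{n\ge0}\frac{(\alpha_ix+\beta_ir_{i+1})^n}{(1+\alpha_i+\beta_i)^{n+1}}\qquad(|x|\le1).
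\]

(b) By (a), the series $\tau=(1-r_1r_2)/(1-x)$ has positive coefficients, and $\tau(0)<1$. So $G=(1-x)U_1=1/(1-\tau)=\sum_n\tau^n$ has positive coefficients, and so has $(1-x)U_i=r_1\cdots r_{i-1}G$.

(c) The first identity is immediate from \eqref{eq:U}. Let $\Delta_l=(r_{l+2}-r_l)/(1-x)$. For $l\le m-3$, computing $1/r_l-1/r_{l+2}$ from \eqref{eq:r} gives
\[
\Delta_l=r_lr_{l+2}\left((\alpha_l-\alpha_{l+2})+(\beta_l-\beta_{l+2})\frac{1-r_{l+1}}{1-x}+\beta_{l+2}\Delta_{l+1}\right).
\]
The last term vanishes for $l=m-3$. On a tapered chain, downward induction thus yields $\Delta_l\succeq0$ for all $l\le m-3$. Since $r_ir_{i+1}-r_1r_2=(1-x)\sum_{l<i}r_{l+1}\Delta_l$, we obtain
\[
U_{i+2}-xU_i=r_1\cdots r_{i-1}\,\frac{r_ir_{i+1}-x}{r_1r_2-x}
=r_1\cdots r_{i-1}\Bigl(1+G\sum_{l<i}r_{l+1}\Delta_l\Bigr)\succeq0.\qedhere
\]
\end{proof}

For $i\ge2$, let $D_{i,j}$ be the slack of \eqref{c1} and $C_{i,j}$ the slack of \eqref{c3}. Let $D_{1,j}=E_{1,j}-z_1s_1^j-E_{2,j-1}$, with $E_{2,0}=0$. All these quantities are nonnegative in a feasible schedule.

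\begin{lemma}\label{lem:sched}
On any chain, $\Sch(h,q)$ satisfies all constraints except possibly \eqref{c2} for $i\ge2$ and $j>h$. On a tapered chain it satisfies these too. Moreover, $T-E_{2,Q}=1$, all $D_{i,j}$ vanish, and $C_{i,j}=0$ whenever $i=2$ or $j>h$.
\end{lemma}

\begin{proof}
Let $j=Q+1-k>h$. Lemma~\ref{lem:cf} applied to the $U_i$ gives $z_is_i^j=u_{i,k}-u_{i+1,k}$. So $P_i$ starts sending installment $j$ at time $T-u_{i,k}$. For $i\ge2$ this means that $D_{i,j}=0$. For $i=1$ this time is at least $T-t_q\ge0$, by Lemma~\ref{lem:pos}(b). The shares telescope, so $C_{i,j}=0$. Constraint~\eqref{c2} reads $u_{i+2,k}\ge u_{i,k-1}$, with $k\ge2$. By Lemma~\ref{lem:pos}(c), it is an equality for $i=1$, and it holds for all $i$ on a tapered chain. Also $T-E_{2,Q}=u_{3,1}=1$.

The first $h$ installments end at time $z_1H_h\sigma_q=T-t_q$, exactly when installment $h+1$ starts. So the remaining $D_{i,j}$ vanish, and \eqref{c1} and \eqref{c2} hold for $j\le h$. For such $j$ we have $w_2\gamma_2^j=z_1s_1^{j+1}=E_{1,j+1}-E_{1,j}$, hence $C_{2,j}=C_{2,j+1}=\dots=0$. For $i\ge3$ we have $C_{i,j}\ge C_{i,h+1}=0$. Finally, \eqref{c3} holds for $i=1$ by construction.
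\end{proof}

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:full}}
\label{app:main}

\subsection{The multipliers}

The chain is arbitrary in this subsection. Fix $b\in[0,1/z_1]$. We define weights $a_{i,j}$ for the slacks $D_{i,j}$, and weights $c_{i,j}$ for the slacks $C_{i,j}$. The latter are given through auxiliary numbers $\pi_{i,j}$, for $2\le i\le m$, with
\[
\pi_{i,0}=0,\qquad c_{i,j}=\frac{\pi_{i,j}-\pi_{i,j-1}}{w_i},\qquad\Pi_i=\sum_{j=1}^Q\pi_{i,j}x^{j-1}.
\]
Start from $a_{1,1}=b$. For $j=1,\dots,Q$, compute in this order:
\begin{align*}
\pi_{2,j}&=1-z_1a_{1,j},\\
a_{2,j}&=a_{1,j}-c_{2,j},\\
\pi_{3,j}&=\max(0,\,1-z_1a_{1,j}-z_2a_{2,j}),\\
\pi_{i,j}&=[x^{j-1}]\,r_3\cdots r_{i-1}\Pi_3&&(4\le i\le m),\\
a_{i,j}&=\textstyle\sum_{l>i}c_{l,j}&&(3\le i\le m),\\
a_{1,j+1}&=a_{2,j}-\textstyle\sum_{l\ge3}c_{l,j}.
\end{align*}
Here $[x^n]$ extracts a coefficient, so the fourth line only uses $\pi_{3,1},\dots,\pi_{3,j}$. All these numbers are continuous functions of $b$.

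\paragraph{Signs.} We show by induction on $j$ that all $c_{i,j}$ are nonnegative. This is clear for $c_{2,1}$ and $c_{3,1}$. For $j>1$, the induction hypothesis gives $a_{1,j}\le a_{2,j-1}\le a_{1,j-1}$, hence $c_{2,j}\ge0$. Then $a_{2,j}\le a_{1,j}\le a_{2,j-1}$, hence $c_{3,j}\ge0$. For $i\ge4$ and any $j$, Lemma~\ref{lem:pos}(a) shows that $c_{i,j}$ is a combination of $c_{3,1},\dots,c_{3,j}$ with positive coefficients. This completes the induction, and shows that
\begin{equation}\label{eq:mono}
b=a_{1,1}\ge a_{2,1}\ge a_{1,2}\ge\dots\ge a_{2,Q}\ge a_{1,Q+1}.
\end{equation}

\paragraph{The weighted sum of the slacks.} By construction, $a_{i,j}=c_{i+1,j}+a_{i+1,j}$ for $i<m$, $i\ne2$, and $a_{2,j}=c_{3,j}+a_{3,j}+a_{1,j+1}$. So in $\sum a_{i,j}D_{i,j}+\sum c_{i,j}C_{i,j}$ all dates cancel except $E_{2,Q}$, whose coefficient is $a_{1,Q+1}$. The coefficient of $T$ is $\sum c_{i,j}=b-a_{1,Q+1}$. For $i\ge2$, the coefficient of $\gamma_i^j$ is $-\kappa_{i,j}$, where $\kappa_{i,j}=\pi_{i,j}+\sum_{l<i}z_la_{l,j}$. For arbitrary shares and dates, we therefore have
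\begin{equation}\label{eq:dual}
bT-a_{1,Q+1}(T-E_{2,Q})=\sum_{i\ge2,\,j}\kappa_{i,j}\gamma_i^j+\sum_{i<m,\,j}a_{i,j}D_{i,j}+\sum_{i\ge2,\,j}c_{i,j}C_{i,j}.
\end{equation}
Lemma~\ref{lem:cf}, applied modulo $x^Q$ to $\Pi_3,\dots,\Pi_m$, gives $\pi_{i,j}-\pi_{i+1,j}=z_ia_{i,j}$ for $3\le i<m$. That is, $\kappa_{i+1,j}=\kappa_{i,j}$. Hence
\begin{equation}\label{eq:kappa}
\kappa_{2,j}=1,\qquad\kappa_{i,j}=\max(1,\,z_1a_{1,j}+z_2a_{2,j})\quad(i\ge3).
\end{equation}

\begin{lemma}\label{lem:shoot}
There is exactly one $b\in[0,1/z_1]$ for which $a_{1,Q+1}=0$, namely $b=R_Q$. For this value all weights are nonnegative.
\end{lemma}

\begin{proof}
For $b=0$, \eqref{eq:mono} gives $a_{1,Q+1}\le a_{2,1}=-1/w_2<0$. For $b=1/z_1$, all $c_{i,j}$ vanish and $a_{1,Q+1}=1/z_1>0$. So a root exists, and every root lies in $(0,1/z_1)$.

Let $b$ be any root. All weights are nonnegative, by \eqref{eq:mono} and the signs of the $c_{i,j}$. By Lemma~\ref{lem:sched}, the slacks $D_{i,j}$ and $C_{i,j}$ of each $\Sch(h,Q-h)$ are nonnegative. Thus \eqref{eq:dual} and \eqref{eq:kappa} give $L(h,Q-h)\le b\,T(h,Q-h)$ for all $h$, that is, $R_Q\le b$.

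Now let $h$ be the number of indices $j\le Q$ with $z_1a_{1,j}+z_2a_{2,j}>1$. By \eqref{eq:mono}, these are the first $h$ indices. For $j\le h$ we have $\pi_{3,j}=0$, so $c_{i,j}=0$ for all $i\ge3$. If $h$ were equal to $Q$, we would get $a_{2,Q}=a_{1,Q+1}=0$ and $1<z_1a_{1,Q}\le z_1b$, which is false. So $h<Q$.

Apply \eqref{eq:dual} to $\Sch(h,Q-h)$. By Lemma~\ref{lem:sched}, each nonzero slack has weight zero. By \eqref{eq:kappa}, $\kappa_{i,j}=1$ whenever $\gamma_i^j>0$. Hence $L(h,Q-h)=b\,T(h,Q-h)$, and $b=R_Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Apply \eqref{eq:dual} with $b=R_Q$ to any feasible schedule of a unit load. It gives $\sum_{i\ge2,j}\gamma_i^j\le R_QT$. As $P_1$ computes at most $T/w_1$, we get $T\ge M_Q$. For a maximizing $h$, the schedule $\Sch(h,Q-h)$, scaled to a unit load, has $T=M_Q$. On a tapered chain it is feasible by Lemma~\ref{lem:sched}, which proves (a).

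On an arbitrary chain, let $\zeta=\max_i(z_i+z_{i+1})$. Let $B_{i,j}=E_{i,j}-z_is_i^j$ be the start times in this scaled schedule. For $h<j<Q$, Lemma~\ref{lem:pos}(b) gives $B_{i,j}\le B_{i,j+1}$, so
\[
E_{i+1,j}=B_{i,j}+z_is_i^j+z_{i+1}s_{i+1}^j\le B_{i,j+1}+\zeta s_1^j.
\]
Postpone all messages of installment $j$ by $\zeta\sum_{l<j}s_1^l$. This enforces \eqref{c2} for $j>h$, and preserves the other instances of \eqref{c1} and \eqref{c2}. No delay exceeds $\zeta$, so \eqref{c3} holds with $T=M_Q+\zeta$. This proves (b).

For the operation count, suppose that the $u_{i,k-1}$ are known. Then $u_{3,k}$ equals $u_{1,k-1}$, or $1$ if $k=1$. The coefficients of $x^{k-1}$ in \eqref{eq:tri}, for $i\ge3$, form a strictly diagonally dominant tridiagonal system in $u_{4,k},\dots,u_{m,k}$. The equations $i=2$ and $i=1$ then give $u_{2,k}$ and $u_{1,k}$. Each $k\le Q$ thus costs $O(m)$ operations, and the maximum over $h$ costs $O(Q)$. \qed

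\subsection{Proof of Theorem~\ref{th:full}}

From $a_{2,1}=b-(1-z_1b)/w_2$ we get
\begin{equation}\label{eq:first}
z_1a_{1,1}+z_2a_{2,1}-1=\Bigl(1+\frac{z_2}{w_2}\Bigr)\Bigl(\frac b{R^*}-1\Bigr).
\end{equation}
An optimal schedule has $T=M_Q$, so $\sum_{i\ge2,j}\gamma_i^j\ge1-T/w_1=R_QT$. By \eqref{eq:dual} with $b=R_Q$, its shares with $\kappa_{i,j}>1$ vanish, and so do its slacks of positive weight. If $\rho>R^*$, then $R_Q>R^*$, and \eqref{eq:first} gives $\kappa_{i,1}>1$ for $i\ge3$. This proves (b).

Suppose that $\rho\le R^*$. As $R^*<1/z_1$, we can build the multipliers with $b=\rho$. By \eqref{eq:first}, \eqref{eq:mono}, and \eqref{eq:kappa}, all $\kappa_{i,j}$ equal $1$. In $\Sch(0,Q)$ all slacks $D_{i,j}$ and $C_{i,j}$ vanish and $T-E_{2,Q}=1$, so \eqref{eq:dual} gives $a_{1,Q+1}=0$. By Lemma~\ref{lem:shoot}, $\rho=R_Q$, and $\Sch(0,Q)$ is optimal.

If $\rho<R^*$, then $c_{2,1}$ and $c_{3,1}$ are positive, and all inequalities in the induction on signs are strict. So all $c_{i,j}$ are positive, and $a_{i,j}\ge c_{i+1,j}>0$ for $i<m$. Every optimal schedule therefore has all $D_{i,j}$ and $C_{i,j}$ equal to zero. For such a schedule and $j=Q+1-k$, put
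\[
v_{i,k}=T-E_{i-1,j}\quad(i\ge2),\qquad v_{1,k}=v_{2,k}+z_1s_1^j,\qquad V_i=\sum_{k=1}^Qv_{i,k}x^{k-1}.
\]
The equalities $C_{i,j}=0$ give $w_i\gamma_i^j=v_{i,k}-v_{i,k-1}$, with $v_{i,0}=0$. The equalities $D_{i,j}=0$ then give \eqref{eq:flow} and $V_3-xV_1\equiv v_{3,1}$, both modulo $x^Q$, as well as $v_{1,Q}=T$. By Lemma~\ref{lem:cf}, $V_i\equiv v_{3,1}U_i$, where $v_{3,1}=M_Q/t_Q$. This determines the shares. \qed

\section{Proofs of Theorems~\ref{th:sqrt} and~\ref{th:erf}}
\label{app:long}

We use the following consequence of Vitali's theorem. If power series with nonnegative coefficients converge pointwise on $[0,1)$ to a power series, then their coefficients converge to its coefficients.

\subsection{Proof of Theorem~\ref{th:sqrt}}

The fraction \eqref{eq:r} is of the type that describes passage times of birth-and-death processes, and the scaling argument below is familiar from the spectral theory of strings~\cite{Kas}. We give it in full.

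Fix $x\in[0,1)$. Let $V_i=r_1(x)\cdots r_{i-1}(x)\in(0,1]$ and $J_i=\sqrt\varepsilon\,(1-x)\sum_{l>i}V_l/w_l$. By Lemma~\ref{lem:cf},
\begin{equation}\label{eq:sys}
V_i-V_{i+1}=\sqrt\varepsilon\,z_iJ_i,\qquad J_i-J_{i+1}=\sqrt\varepsilon\,(1-x)\frac{V_{i+1}}{w_{i+1}}.
\end{equation}
Both sequences are nonnegative and nonincreasing. For each $\xi\ge0$, the hypotheses give
\begin{equation}\label{eq:means}
\sqrt\varepsilon\sum_{i\le\xi/\sqrt\varepsilon}z_i\to\bar z\xi,\qquad\sqrt\varepsilon\sum_{i\le\xi/\sqrt\varepsilon}\frac1{w_{i+1}}\to\frac\xi{\bar w}.
\end{equation}
Let $n=\lfloor1/\sqrt\varepsilon\rfloor$. Summing \eqref{eq:sys} yields $J_n\sqrt\varepsilon\sum_{i\le n}z_i\le1$ and $J_1\le J_n+\sqrt\varepsilon\sum_{i\le n}1/w_i$. So $J_1$ stays bounded.

Consider $V_i$ and $J_i$ as functions of $\xi$, through $i=1+\lfloor\xi/\sqrt\varepsilon\rfloor$. Since $m\sqrt\varepsilon\to\infty$, they are eventually defined on any bounded interval. By Helly's selection theorem, any sequence $\varepsilon\to0$ has a subsequence along which they converge pointwise to bounded functions $V$ and $J$ on $[0,\infty)$. These are Lipschitz by \eqref{eq:sys} and \eqref{eq:means}, so, by monotonicity, the convergence is locally uniform. Summing \eqref{eq:sys} and passing to the limit, we obtain
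\[
V(0)=1,\qquad V'=-\bar zJ,\qquad J'=-(1-x)V/\bar w.
\]
The only bounded solution has $V(\xi)=\exp(-\xi\sqrt{(1-x)\bar z/\bar w})$ and $J(0)=\sqrt{(1-x)/(\bar z\bar w)}$. This does not depend on the subsequence, so
\[
F_\varepsilon(x):=\sqrt\varepsilon\sum_{l\ge2}\frac{r_1\cdots r_{l-1}}{w_l}=\frac{J_1}{1-x}\longrightarrow\frac{(1-x)^{-1/2}}{\sqrt{\bar z\bar w}}.
\]
Also $r_1r_2=V_3\to1$, by \eqref{eq:sys}. Both limits hold coefficient by coefficient, and therefore $U_1\to1/(1-x)$ in the same sense.

By Lemma~\ref{lem:cf}, $\sqrt\varepsilon\sum_k\sigma_kx^{k-1}=(1-x)U_1F_\varepsilon$. As $H_h=O(\varepsilon)$, for fixed $h$ and $q$ we get $T(h,q)\to1$ and
\[
\sqrt{\varepsilon\bar z\bar w}\;L(h,q)\to[x^{q-1}](1-x)^{-3/2}=g_q.
\]
The sequence $g_q$ is increasing, so $M_Q\sim\sqrt{\varepsilon\bar z\bar w}/g_Q$. Finally, $(z_i)$ is bounded, so Theorem~\ref{th:main}(b) gives $\Opt_Q=M_Q+O(\varepsilon)$. \qed

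\subsection{Proof of Theorem~\ref{th:erf}}

\paragraph{The infinite chain.} For $x\in[0,1)$, the numbers $r_m(x),r_{m-1}(x),\dots$ are the iterates of the increasing map $r\mapsto1/(2+(1-x)/\lambda-r)$, started at $1$. They decrease to its fixed point $r(x)\in(0,1)$, which is characterized by
\[
X(r(x))=x,\qquad\text{where}\quad X(r)=1-\frac{\lambda(1-r)^2}{r}.
\]
As $m\to\infty$, the numbers $t_k$, $\sigma_k$, $\rho$, and $R_Q$ therefore converge to the values obtained by taking $r_1=r_2=r(x)$. By Theorem~\ref{th:main}(a), $\mathrm{Sp}(\lambda,Q)$ exists and equals $1+\lambda R_Q$. From now on, the symbols denote these limits.

\paragraph{A formula for $t_Q$.} Let $r_0=r(0)$ and $K(r)=\lambda(1-r)-r(1+r)$. Then $r^2-X(r)=(1-r)K(r)/r$ and $X'(r)=\lambda(1-r^2)/r^2$. The change of variable $x=X(r)$ in Cauchy's formula gives
\[
t_Q=\operatorname*{Res}_{x=0}\frac{x^{-Q}}{r(x)^2-x}=\operatorname*{Res}_{r=r_0}\frac{\lambda(1+r)}{rK(r)}X(r)^{-Q}.
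\]
The zeros of $X$ are $r_0$ and $1/r_0$. The polynomial $K$ has a root $r_*\in(0,1)$, and its other root is $-(\lambda+1+r_*)$. We have $X(r_*)=r_*^2$, so $r_*\ne r_0$. The singularity at $0$ is removable because $Q\ge1$. The only poles in the closed unit disc are thus $r_0$ and $r_*$.

On the circle $r=e^{\mathrm i\varphi}$, we have $X=1+4\lambda\sin^2(\varphi/2)$ and $K(r)/(1+r)=-\mathrm i\lambda\tan(\varphi/2)-e^{\mathrm i\varphi}$. The squared modulus of the latter is $X+\lambda^2\tan^2(\varphi/2)$. The residue theorem yields
\begin{equation}\label{eq:t}
t_Q=\frac{\lambda(1+r_*)}{r_*(\lambda+1+2r_*)}\,r_*^{-2Q}-I_Q,\qquad
I_Q=\frac1\pi\int_0^\pi\frac{\lambda\cos\varphi\;X^{-Q}}{X+\lambda^2\tan^2(\varphi/2)}\,d\varphi.
\end{equation}
With $\xi=\lambda\tan(\varphi/2)$, we have $X=1+4\lambda\xi^2/(\lambda^2+\xi^2)$ and
\[
I_Q=\frac2\pi\int_0^\infty\frac{\cos\varphi\;X^{-Q}}{(X+\xi^2)(1+\xi^2/\lambda^2)}\,d\xi.
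\]
The integrand is at most $1/(1+\xi^2)$ in absolute value, so $|I_Q|\le1$. From $1-r_*=r_*(1+r_*)/\lambda$ we get $\ln r_*^{-2}=4/\lambda+O(\lambda^{-2})$ as $\lambda\to\infty$, and the factor in front of $r_*^{-2Q}$ in \eqref{eq:t} tends to $2$.

\paragraph{Proof of (b).} In $\Sch(0,Q)$ on a finite chain, $P_2$ computes without interruption from time $\sigma_Q$ to time $t_Q$. Its port is busy from time $0$ to time $t_Q-1$, receiving $L(0,Q)$ units and forwarding those that it does not compute. So $2L(0,Q)-(t_Q-\sigma_Q)/\lambda=t_Q-1$, and this passes to the limit. With $R^*=(\lambda+1)/(2\lambda+1)$, it can be rewritten as
\begin{equation}\label{eq:rho}
2\lambda(\rho-R^*)=\frac{\lambda+1}{2\lambda+1}-\frac{\sigma_Q}{t_Q}-\frac\lambda{t_Q}=\frac12-\frac\lambda{t_Q}+O(\lambda^{-1/2}).
\end{equation}
The error term is uniform in $Q$. Indeed, $U_2=r(x)U_1$ gives $0\le\sigma_Q\le(1-r_0)t_Q$, and $\lambda(1-r_0)^2=r_0<1$.

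If $Q\le\frac\lambda4(\ln\lambda-\delta)$, then \eqref{eq:t} gives $t_Q\le(2+o(1))\lambda e^{-\delta}$, so $\rho<R^*$ for large $\lambda$. If $Q\ge\frac\lambda4(\ln\lambda+\delta)$, then $t_Q\ge(2+o(1))\lambda e^{\delta}$, so $\rho>R^*$ for large $\lambda$. These strict inequalities also hold for all large finite $m$, and Theorem~\ref{th:full} proves (b).

\paragraph{Proof of (a).} If $4Q/\lambda\to y$, dominated convergence and a standard integral give
\[
I_Q\to\frac2\pi\int_0^\infty\frac{e^{-y\xi^2}}{1+\xi^2}\,d\xi=e^y(1-\erf\sqrt y).
\]
Hence $t_Q\to e^y(1+\erf\sqrt y)$, by \eqref{eq:t}. By (b), $\mathrm{Sp}(\lambda,Q)=1+\lambda\rho$ for large $\lambda$, and \eqref{eq:rho} shows that
\[
\rho\to\frac12\left(1-\frac{e^{-y}}{1+\erf\sqrt y}\right).
\]
This completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{BCLRY} O.~Beaumont, H.~Casanova, A.~Legrand, Y.~Robert, and Y.~Yang. Scheduling divisible loads on star and tree networks: results and open problems. \emph{IEEE Trans. Parallel Distributed Systems}, 16(3):207--218, 2005.
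\bibitem{BGM} V.~Bharadwaj, D.~Ghose, and V.~Mani. Multi-installment load distribution in tree networks with delays. \emph{IEEE Trans. Aerospace and Electronic Systems}, 31(2):555--567, 1995.
\bibitem{book} V.~Bharadwaj, D.~Ghose, V.~Mani, and T.~Robertazzi. \emph{Scheduling Divisible Loads in Parallel and Distributed Systems}. IEEE Computer Society Press, 1996.
\bibitem{Chang} Y.-K. Chang, J.-H. Wu, C.-Y. Chen, and C.-P. Chu. Improved methods for divisible load distribution on $k$-dimensional meshes using multi-installment. \emph{IEEE Trans. Parallel Distributed Systems}, 18(11), 2007.
\bibitem{GRV} M.~Gallet, Y.~Robert, and F.~Vivien. Comments on ``Design and performance evaluation of load distribution strategies for multiple loads on heterogeneous linear daisy chain networks''. arXiv:cs/0702066, 2007.
\bibitem{GRV2} M.~Gallet, Y.~Robert, and F.~Vivien. Scheduling multiple divisible loads on a linear processor network. arXiv:0706.4038, 2007.
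\bibitem{GM} D.~Ghose and V.~Mani. Distributed computation with communication delays: asymptotic performance analysis. \emph{J. Parallel Distributed Computing}, 23(3), 1994.
\bibitem{Kas} Y.~Kasahara. Spectral theory of generalized second order differential operators and its applications to Markov processes. \emph{Japanese J. Mathematics (N.S.)}, 1, 1975.
\bibitem{Li} K.~Li. Improved methods for divisible load distribution on $k$-dimensional meshes using pipelined communications. \emph{IEEE Trans. Parallel Distributed Systems}, 14(12), 2003.
\bibitem{Rob} T.~Robertazzi. Processor equivalence for daisy chain load sharing processors. \emph{IEEE Trans. Aerospace and Electronic Systems}, 29(4), 1993.
\bibitem{WVB} H.~M. Wong, B.~Veeravalli, and G.~Barlas. Design and performance evaluation of load distribution strategies for multiple divisible loads on heterogeneous linear daisy chain networks. \emph{J. Parallel Distributed Computing}, 65(12):1558--1577, 2005.
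\end{thebibliography}

\end{document}
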